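# A Square-root Law for Rotation-invariant Convex Kernel Learning on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained by learning a kernel from a rotation-invariant convex family. The inputs are uniform on the sphere in $\mathbb R^d$, the target is a randomly oriented sum of ridge functions of bounded total norm, and accuracy is measured by squared error. From $n=d^{\kappa}$ samples, a fixed dot-product kernel is known to recover the target up to degree $\kappa$. We prove that learned kernels reach degree $2\kappa$ and no further, for $\kappa>1$ and $2\kappa\notin\mathbb N$.

The lower bound needs no computational assumption. It covers every loss that is minimized at the label, together with every even, nondegenerate, rotation-invariant convex regularizer that has a representer theorem of dimension $\exp(d^{o(1)})$. The bound is attained by a polynomial-size semidefinite program that learns a Hadamard multiplier of a fixed kernel. More generally, at representer dimension $\exp(d^{\beta+o(1)})$ with $\beta<1/2$, the sample exponent for degree $k\ge3$ is exactly $k/2-(k-2)\beta$.

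Without invariance, the $d^{k/2}$ barrier still rules out uniform accuracy on bounded single-index targets, but it fails for the average error. For binary labels, a fixed polytope of kernels can reproduce, outside a small region, any learning circuit that is odd in the labels and predicts from a fixed dictionary.

**Keywords:** non-parametric kernel learning, Hadamard product, convex regularization, representer theorem, sample complexity

## 1. Introduction

A kernel method predicts with a function from the reproducing kernel Hilbert space (RKHS) of a kernel $K$. Its accuracy depends on how well $K$ suits the target, so it is natural to learn $K$ from the same data. Much of the work on this idea keeps two properties of the support vector machine: training is a convex problem, and a representer theorem confines the solution to a manageable space. This paper asks how many samples can be saved while both properties are kept.

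### 1.1 Review of Related Results

Lanckriet et al. (2004) optimize over a convex set of kernels by semidefinite programming. Micchelli and Pontil (2005) study such problems as regularization in a function space. Non-parametric models enlarge the set of kernels. In the DANK model of Liu et al. (2020), a given kernel matrix $K$ is replaced by the Hadamard product $F\odot K$, where $F$ is positive semidefinite (PSD) and penalized by its nuclear norm. Those authors report gains over fixed kernels, extend $F$ to new points by a nearest neighbor rule, and leave the analysis of generalization open. Their model is our starting point.

For fixed dot-product kernels on the sphere, the answer is known. Ghorbani et al. (2021) show that $d^\kappa$ samples fit the polynomial part of degree at most $\kappa$ and nothing more. Related lower bounds count dimensions (Kamath et al., 2020). They say nothing about a learned kernel once its possible outputs span all polynomials of the relevant degree. At the other extreme, convex neural networks (Bach, 2017) adapt to ridge structure with few samples, but they optimize over a continuum of neurons.

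Upper bounds near $d^{k/2}$ for degree $k$ are known in several models. Chen et al. (2020) learn low-rank polynomials from $\tilde O(d^{\lceil k/2\rceil})$ samples with a quadratic model on random features. Barak and Moitra (2016) and Ge and Ma (2015) reach the exponent $3/2$ in problems on third-order tensors. For single-index models, the rate $d^{k/2}$ is matched by statistical query and low-degree lower bounds when degrees below $k$ carry no information (Damian et al., 2024; Joshi et al., 2025). Those bounds do not obstruct learning a halfspace or a single ReLU.

Lower bounds for convex methods have been proved for particular combinations of norms (Mu et al., 2014; Oymak et al., 2015), for linear regression with Gaussian design (Celentano and Montanari, 2022), and for the size of semidefinite relaxations of constraint satisfaction problems (Lee et al., 2015; Kothari and Lin, 2026). To our knowledge, the learning curve of convex kernel learning as a class has not been determined.

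### 1.2 Contributions

The following results hold for uniform inputs on the sphere and randomly oriented ridge targets. Section 2.1 gives the precise assumptions.

- **A lower bound for all invariant convex learners.** With a representer space of dimension $\exp(d^{o(1)})$, no such learner recovers the part of degree $k\ge3$ from $d^{k/2-\delta}$ samples, whatever its running time (Theorem 5). Only the family of kernels must be invariant. The individual kernels may be highly anisotropic.
- **An optimal Hadamard model.** A polynomial-size semidefinite program over kernels $F\odot K$ recovers all degrees up to $k$ from $d^{k/2+\delta}$ samples, for odd as well as even $k$ (Theorem 6). Its out-of-sample extension is exact.
- **The full trade-off.** At representer dimension $\exp(d^{\beta+o(1)})$, $0\le\beta<1/2$, the exponent is $k/2-(k-2)\beta$ (Theorems 5 and 8). It approaches one only as the dimension approaches $\exp(\sqrt d)$.
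- **The role of invariance.** Below $d^{k/2}$ samples, every fixed convex regularizer with a small representer space fails on some region, for bounded single-index targets (Theorem 9). Outside a small region, a non-invariant family can simulate a general learning circuit (Theorem 10).

### 1.3 Notation

**Norms and constants:** The sphere $\mathbb S\subset\mathbb R^d$ has radius one and carries the uniform probability measure. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb S)$. A function of $t\in[-1,1]$ is measured through $t=w\cdot x$. For matrices, $\|\cdot\|$ is the spectral norm. We write $(g\otimes h)(x,x')=g(x)h(x')$ and $\Lambda=\log d$. Limits are taken as $d\to\infty$, and the constants $c,C>0$ do not depend on $d$.

**Spherical harmonics:** Let $P_j$ be the projection onto the harmonics of degree $j$, a space of dimension $N_j$. The sequence $N_j$ is nondecreasing, and $\binom dj\le N_j\le\binom{d+j-1}{j}$. Let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$. Put $p_j=\sqrt{N_j}\,Q_j$ and $p_{j,w}(x)=p_j(w\cdot x)$, so that $\|p_{j,w}\|=1$.

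We use four standard facts (Dai and Xu, 2013). First, for uniform $w$ and a subspace $V$ with projection $\Pi_V$,

$$\mathbb E_w\langle g,p_{j,w}\rangle^2=\frac{\|P_jg\|^2}{N_j},\qquad\text{hence}\qquad \sum_jN_j\,\mathbb E_w\|\Pi_Vp_{j,w}\|^2=\dim V.\tag{1}$$

Second, if $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$, then

$$Q_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^j.\tag{2}$$

Third, the average of $Q_j(v\cdot w)$ over $\{v\in\mathbb S:v\cdot x=t\}$ is $Q_j(t)Q_j(x\cdot w)$. Fourth, for $|\rho|<1$ the Poisson kernel $\mathcal P_\rho=\sum_j\rho^jN_jQ_j$ is nonnegative, has mean one, and its series converges uniformly.

### 1.4 Paper Organization

Section 2 defines convex learners and gives the lower bound. Section 3 constructs the models that attain it. Section 4 removes the invariance assumption, and Section 5 concludes. The longer proofs are in the appendices.

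## 2. The Limit of Invariant Convex Kernel Learning

### 2.1 Model Formulation

In Sections 2 and 3 we observe $n$ independent pairs $(x_i,y_i)$, with $d\le n\le d^{O(1)}$ and $x_i$ uniform on $\mathbb S$. Every moment of $y_i$ is bounded uniformly in $d$. The regression function is a finite sum

$$f^*(x)=\mathbb E[y\mid x]=\sum_m\sigma_m(w_m\cdot x),\qquad w_m\in\mathbb S,\qquad\sum_m\|\sigma_m\|\le B,\tag{3}$$

where $B$ is a constant. The links $\sigma_m$ and their number may depend on $d$. The problem is *randomly oriented* if one uniformly random rotation has been applied to the whole distribution. Each $w_m$ is then uniform and independent of $X=(x_1,\dots,x_n)$.

Given a convex set $\mathcal K$ of kernels and a convex penalty with minimum value zero, kernel learning solves

$$\min_{K\in\mathcal K}\ \min_f\ \sum_{i=1}^n\operatorname{loss}(f(x_i),y_i)+\|f\|_K^2+\operatorname{pen}(K).\tag{4}$$

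We use only the following properties of this problem.

**Definition 1.** A *convex learner* consists of a regularizer $\Omega$ and a measurable output $\hat f$ with these properties.

1. $\Omega$ maps square-integrable functions, defined at every point, to $[0,\infty]$. It is convex and even, $\Omega(0)=0$, and $\Omega(f)>0$ for nonconstant $f$.
2. $\Omega(\hat f)<\infty$, and $\Omega(\hat f)\le\Omega(g)$ whenever $g(x_i)=y_i$ for all $i$.

The learner has *representer size* $\ell$ if $\hat f\in V_X$, where the linear space $V_X$ depends only on the inputs and $\dim V_X\le e^\ell$. It is *invariant* if $\Omega(f\circ U)=\Omega(f)$ for all rotations $U$.

Problem (4) fits this definition with $\Omega(f)=\inf_K\{\|f\|_K^2+\operatorname{pen}(K)\}$. Indeed, $\|f\|_K^2$ is the supremum of $2\sum_a c_af(z_a)-\sum_{a,b}c_ac_bK(z_a,z_b)$ over finite sets of points and coefficients, so it is jointly convex in $(f,K)$. Positivity holds if $\sup_KK(x,x)<\infty$ for each $x$. Property 2 holds for every loss that is minimized at $f(x_i)=y_i$, including the squared, hinge and $\varepsilon$-insensitive losses. An unpenalized bias is also allowed.

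If $\mathcal K$ spans a space of dimension $r$, the usual representer theorem gives $\dim V_X\le nr$. This covers multiple kernel learning and every family described by a finite semidefinite program. Any penalty on polynomials of degree $L$ has $\ell\le L\log(d+1)$. The learner is invariant when rotations preserve $\mathcal K$ and the penalty.

### 2.2 The Lower Bound

We need three lemmas. The first contains the only use of convexity.

**Lemma 2.** *If $\hat f$ is the output of a convex learner and $\Omega(\hat f)>0$, there is $\alpha\in\mathbb R^n$ with $\|\alpha\|_1=1$ such that*

$$\Big|\sum_i\alpha_ig(x_i)\Big|\le\|y\|_\infty\qquad\text{whenever }\Omega(g)\le\Omega(\hat f).$$

**Proof.** The set $\mathcal C=\{(g(x_i))_i:\Omega(g)\le\Omega(\hat f)\}$ is convex and symmetric. Suppose that $y$ is an interior point. Then some admissible $g$ takes the values $(1+\eta)y$ with $\eta>0$. The function $g/(1+\eta)$ interpolates the labels at cost at most $\Omega(\hat f)/(1+\eta)$, contrary to Property 2. Hence some $\alpha\ne0$ satisfies $\alpha\cdot c\le\alpha\cdot y$ on $\mathcal C$. Normalize $\alpha$ and use the symmetry of $\mathcal C$. ∎

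The second lemma finds one direction that is correlated with many chosen inputs and nearly orthogonal to the others. It adapts the dual certificate of Candès and Tao (2005).

**Lemma 3.** *There are constants $c_0,C_0>0$ such that the following holds with probability $1-o(1)$. For every $S\subseteq[n]$ and every $t$ with $|S|(t^2+\Lambda/d)\le c_0$, some $u\in\mathbb S$ satisfies $u\cdot x_i=t$ for $i\in S$ and $|u\cdot x_i|\le C_0\sqrt{\Lambda/d}$ for $i\notin S$.*

**Proof.** See Appendix A.1. ∎

**Lemma 4.** *Let $L$ be odd, and let $Z(s)=\sum_{i\le L}Z_is^i$ satisfy $|Z(s)|\le s^2+L^{-2}$ on $[-1,1]$. Then $|Z_i|\le114\,L^{i-2}/(i-2)!$ for $i\ge2$.*

**Proof.** See Appendix A.2. ∎

Define the exponent

$$e_k(\beta)=\frac k2-(k-2)\beta .$$

**Theorem 5.** *Fix $k\ge3$, $\beta\in[0,1/2)$ and $\delta>0$. Apply an invariant convex learner of representer size $\ell\le d^{\beta+o(1)}$ to a randomly oriented problem of the form (3). If $n\le d^{e_k(\beta)-\delta}$, then with probability $1-o(1)$,*

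$$\|\hat f-f^*\|^2\ \ge\ \|P_{\ge k}f^*\|^2-o(1).$$

**Proof.** See Appendix A.3. ∎

**Remark:** The proof averages $\hat f$ around a direction to obtain a profile in one variable, a reduction used for fixed kernels by Daniely et al. (2014). Lemmas 2 and 3 show that the profile grows at most quadratically, since otherwise rotated copies of $\hat f$ would memorize the labels more cheaply than $\hat f$ does. The representer theorem makes the profile nearly a polynomial of degree $\ell+\Lambda$. Lemma 4 then leaves no room for a component of degree $k$.

The argument allows $\Omega$ to be tuned on the labels, as long as it stays invariant and $V_X$ does not depend on them.

## 3. Hadamard Models that Attain the Limit

### 3.1 A Semidefinite Model

Fix $k\ge2$. Let $\phi:\mathbb S\to\mathbb R^D$ list an orthonormal basis of the polynomials of degree at most $\lfloor k/2\rfloor$. Then $\|\phi(x)\|_2^2=D\asymp d^{\lfloor k/2\rfloor}$. The given kernel is

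$$K(x,x')=1\quad(k\text{ even}),\qquad K(x,x')=1+d\,x\cdot x'\quad(k\text{ odd}).$$

The multiplier is

$$F_\Theta(x,x')=\big\langle\Theta,\ \phi(x)\otimes\phi(x)\otimes\phi(x')\otimes\phi(x')\big\rangle .$$

Here $\Theta$ is a fully symmetric tensor of order four, which we also view as a $D^2\times D^2$ matrix. Let $\mathcal F$ be the set of multipliers with

$$\Theta\succeq0,\qquad\operatorname{tr}\Theta\le1,\qquad\mathbb E_xF_\Theta(x,x)\le1 .$$

The last constraint bounds the nuclear norm of $F$ as an integral operator, in analogy with DANK. The symmetry of $\Theta$ is a convex relaxation of the requirement that $F$ be the Hadamard square of a rank-one kernel. With $\lambda=1/\Lambda$, we solve

$$\min_{F\in\mathcal F}\ \min_f\ \frac1n\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{F\odot K}^2 .\tag{5}$$

The inner minimum is $\lambda y^\top(F\odot K+n\lambda I)^{-1}y$. By a Schur complement, (5) is a semidefinite program of size polynomial in $n$ and $D$. The predictor at any new point is

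$$\hat f(x)=\sum_i\alpha_iF(x_i,x)K(x_i,x),\qquad\alpha=(F\odot K+n\lambda I)^{-1}y .$$

Rotations act orthogonally on $\phi$, and $\hat f$ has degree at most $k$. Thus (5) is an invariant convex learner with $\ell=O(\log d)$.

**Theorem 6.** *Fix $k\ge2$ and $\delta>0$. If $n\ge d^{k/2+\delta}$, then for every problem of the form (3), the solution of (5) satisfies $\|\hat f-f^*\|^2\le\|P_{>k}f^*\|^2+o(1)$ with probability $1-o(1)$.*

**Proof.** See Appendix B.2. ∎

Applying Theorem 6 with $k=\lfloor2\kappa\rfloor$, and Theorem 5 with the next degree, gives the optimal learning curve.

**Corollary 7.** *Let $n=d^{\kappa+o(1)}$ with $\kappa>1$ and $2\kappa\notin\mathbb N$, and let the problem be randomly oriented. Every invariant convex learner of representer size $d^{o(1)}$ has error at least $\|P_{>2\kappa}f^*\|^2-o(1)$ with probability $1-o(1)$. Model (5) attains this value up to $o(1)$.*

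**Remark:** For fixed dot-product kernels the optimal value is $\|P_{>\kappa}f^*\|^2$ (Ghorbani et al., 2021). Learning the kernel therefore doubles the degree. Equivalently, it takes the square root of the required sample size.

### 3.2 Larger Representer Spaces

Fix $\beta\in(0,1/2)$. Take an odd integer $L\asymp d^\beta$ and put $T=\sqrt d/L$. The function

$$s_w(x)=T\sin\big(L\arcsin(w\cdot x)\big)$$

is a rescaled Chebyshev polynomial of degree $L$. Let $\mathcal K_\beta$ be the convex hull of the Hadamard powers $(s_w\otimes s_w)^{\odot j}$, for $w\in\mathbb S$ and $0\le j\le k$. Solving (5) over $\mathcal K_\beta$ gives an invariant convex learner with $\ell\le kL\log(d+1)=d^{\beta+o(1)}$. We do not claim that this problem can be solved efficiently.

**Theorem 8.** *Fix $k\ge3$, $\beta\in(0,1/2)$ and $\delta>0$. If $n\ge d^{e_k(\beta)+\delta}$, then for every problem of the form (3), this learner satisfies $\|\hat f-f^*\|^2\le\|P_{>k}f^*\|^2+o(1)$ with probability $1-o(1)$.*

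**Proof.** See Appendix B.3. ∎

The exponent in Theorem 5 is therefore exact throughout its range.

## 4. Convex Kernel Learning without Invariance

### 4.1 Uniform Accuracy

Let $w$ be uniform and independent of the uniform inputs. Let the labels lie in $[-1,1]$, with regression function $\sigma(w\cdot x)$. Define the *local risk* by

$$r(x)=\mathbb E\big(\hat f(x)-\sigma(w\cdot x)\big)^2,$$

where the expectation is over $w$ and the sample. The barrier persists for this quantity without any symmetry.

**Theorem 9.** *Fix $k\ge3$ and $a,\delta>0$, and suppose that $|\langle\sigma,p_k\rangle|\ge a$. Consider a convex learner of representer size $d^{o(1)}$ whose regularizer is fixed in advance. If $d\le n\le d^{k/2-\delta}$ and $d$ is large, then either $\mathbb E_xr(x)>1$, or $r(x)>a^2/16$ on a set of measure at least $1/(4n)$.*

**Proof.** See Appendix C.1. ∎

### 4.2 Simulation of General Learners

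A learner that gives up a small region can do much more. Let the input space $\mathcal X$ now be arbitrary, with labels $\pm1$. Fix an encoding $\chi:\mathcal X\to\{0,1\}^b$ and a dictionary $\psi:\mathcal X\to\mathbb R^p$ with $\|\psi(x)\|_2\le1$.

Let $\mathcal A$ be a Boolean circuit of size $s$ that maps $m$ encoded examples to a vector $c\in\mathbb R^p$ in binary fixed-point form. Its predictor is $h=c\cdot\psi$. We assume that $\mathcal A$ is *odd*, meaning that flipping all labels flips the sign of $c$. Problem (4) with squared loss has this symmetry as well.

Partition $\mathcal X$ into cells by a map $\pi:\mathcal X\to[v]$, and designate a set $\mathcal I\subseteq[v]$ of *reading cells*.

**Theorem 10.** *For every $\eta\in(0,1)$ there are a polytope, a family of PSD kernels depending affinely on its points, and a linear penalty with the following properties. They do not depend on the sample. Given the features $\pi,\chi,\psi$, they are described by $\operatorname{poly}(s,v,b,p,\log(1/\eta))$ bits.*

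*Suppose that the sample points lie in distinct cells, at least $m$ of which are reading cells. Let $h$ be the output of $\mathcal A$ on the examples in the first $m$ occupied reading cells. Then (4) with squared loss has a unique solution, and up to an error of at most $\eta$,*

$$\hat f(x)=\begin{cases}0,&\pi(x)\in\mathcal I,\\ h(x)+y_i-h(x_i),&\pi(x)=\pi(x_i)\notin\mathcal I,\\ h(x),&\text{otherwise.}\end{cases}$$

**Proof.** See Appendix C.2. ∎

**Corollary 11.** *Fix $\varepsilon\in(0,1)$. The partition can be drawn at random before the data, with polynomially many cells, so that the following hold.*

*(i) Let $n=\lceil(2m+8\log(1/\varepsilon))/\varepsilon\rceil$. Suppose that two independent inputs share an encoding with probability at most $\varepsilon/n^2$. Then, with probability at least $1-5\varepsilon$, the value of $\hat f$ at a test point is within $\eta$ of the prediction of $\mathcal A$ trained on $m$ independent examples.*

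*(ii) For every fixed $k$, a polynomial-size family of this kind learns $f^*(x)=\operatorname{sign}(w\cdot x)$ on $\mathbb S$ to error $\|P_{>k}f^*\|^2+\varepsilon$ from $O(d)$ samples, with probability at least $1-\varepsilon$.*

**Proof.** See Appendix C.3. ∎

**Remark:** Part (ii) shows that invariance cannot be dropped from Theorem 5. The construction uses the standard linear description of a circuit (see Yannakakis, 1991) and is in the spirit of the universality theorem of Abbe and Sandon (2020) for gradient descent. Its coefficients are exponentially large, although they have polynomially many bits, so it is not a practical method.

## 5. Conclusion

For ridge targets on the sphere, invariant convex kernel learning with a small representer space reduces the cost of degree $k\ge3$ from $d^k$ to $d^{k/2}$ samples. A learned Hadamard multiplier attains this exponent. To improve it, one must enlarge the representer space, break the symmetry, or leave the class of convex learners.

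Our lower bounds concern the squared error of the real-valued output. They do not cover its sign or a rescaling of it. They also do not cover rules that learn a free kernel matrix and extend it afterwards, as the original DANK does. The sharp behavior at $n\asymp d^{k/2}$ remains open.

## Appendix A. Proofs for the Lower Bound

### A.1 Proof of Lemma 3

Add an independent uniform point $x_0$, and let $\bar X$ have rows $x_0,\dots,x_n$. Put $s=\lfloor c_1d/\Lambda\rfloor$ with $c_1$ small. With probability $1-o(1)$, the restricted isometry bounds

$$\tfrac12\|\gamma\|_2\le\|\bar X^\top\gamma\|_2\le2\|\gamma\|_2$$

hold for all $2s$-sparse $\gamma$ (Vershynin, 2012, Theorem 5.65).

Let $|S'|\le s$ and let $\gamma$ be arbitrary. Split the complement of $S'$ into blocks $T_1,T_2,\dots$ of size $s$, in decreasing order of $|\gamma_i|$. Then $\sum_{j\ge2}\|\gamma_{T_j}\|_2\le\|\gamma_{S'^c}\|_1/\sqrt s$. The lower isometry bound on $S'\cup T_1$ and the upper bound on the other blocks give

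$$\|\gamma_{S'}\|_2\le2\|\bar X^\top\gamma\|_2+4\|\gamma_{S'^c}\|_1/\sqrt s .$$

By comparing support functions, every vector $b$ supported on $S'$ therefore lies in the compact convex set

$$\big\{\bar Xu+e:\ \|u\|_2\le2\|b\|_2,\ \ e_{S'}=0,\ \ \|e\|_\infty\le4\|b\|_2/\sqrt s\big\}.$$

Take $c_0=\min(1/4,c_1/2)$, so that $|S|+1\le s$ and $|t|\sqrt{|S|}\le1/2$. The choice $b=t\mathbf 1_S$ gives a vector $u_1$ with $\|u_1\|_2\le1$. Adding the entry $b_0=1$ gives a vector $u_2$ with $u_2\cdot x_0=1$, so $\|u_2\|_2\ge1$. Both have inner product $t$ with the points of $S$, and at most $8/\sqrt s$ in absolute value with the other sample points. The segment between them contains a unit vector. ∎

### A.2 Proof of Lemma 4

We use two classical inequalities for a polynomial $q$ of degree at most $L$ with $|q|\le1$ on $[-1,1]$ (Natanson, 1964). Bernstein's inequality states that $|q'(s)|\le L/\sqrt{1-s^2}$. V. A. Markov's coefficient inequality implies that the coefficient of $s^i$ is at most $L^i/i!$ in absolute value.

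The even polynomial $\varphi(s)=\big(\sin(L\arcsin s)/(Ls)\big)^2$ satisfies $\varphi(0)=1$ and $0\le\varphi\le\min(1,(Ls)^{-2})$. Thus $Z\varphi$ has degree at most $3L$ and is bounded by $2/L^2$. It follows that $|Z_1|=|(Z\varphi)'(0)|\le6/L$. Also $|Z_0|\le L^{-2}$.

Let $q(s)=(Z(s)-Z_0-Z_1s)/s^2$ and $A=\max_{[-1,1]}|q|$. For $|s|\ge1/(4L)$ we have $|q(s)|\le1+16+16+24=57$. For $|s|\le1/(4L)$, Bernstein's inequality gives $|q'|\le2LA$, and hence $|q(s)|\le57+A/2$. Therefore $A\le114$, and the coefficient inequality applied to $q$ finishes the proof. ∎

### A.3 Proof of Theorem 5

We work on the event of Lemma 3 and the event $\|y\|_\infty\le d^{\delta/2}$. Both have probability $1-o(1)$. If $\Omega(\hat f)=0$, then $\hat f$ is constant and the claim is clear. Otherwise take $\alpha$ from Lemma 2. After a change of sign, its positive entries sum to at least $1/2$.

Put $Y=\|y\|_\infty+\|\hat f\|$. Fix $w\in\mathbb S$ and let $a_j=\langle\hat f,p_{j,w}\rangle$.

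**Step 1: the profile.** For $0<\rho\le1/e$, define $z(t)=\sum_j\rho^ja_jp_j(t)$. Let $U$ be a uniform rotation and let $u,x\in\mathbb S$. Given $Ux$, the point $Uu$ is uniform among the unit vectors whose inner product with $Ux$ is $u\cdot x$. The averaging formula of Section 1.3 gives

$$\mathbb E_U\big[\mathcal P_\rho(Uu\cdot w)\,\hat f(Ux)\big]=\sum_j\rho^jN_jQ_j(u\cdot x)\frac{a_j}{\sqrt{N_j}}=z(u\cdot x).$$

By invariance, Lemma 2 applies to every $\hat f\circ U$. The weight $\mathcal P_\rho(Uu\cdot w)$ is a probability density, so

$$\Big|\sum_i\alpha_i\,z(u\cdot x_i)\Big|\le\|y\|_\infty\qquad\text{for all }u\in\mathbb S.\tag{6}$$

**Step 2: quadratic growth.** Let $|t|\le C_0\sqrt{\Lambda/d}$. For $1\le j\le d$, formula (2) and the moments of $\xi$ give $|Q_j(t)|\le(C\sqrt{j\Lambda/d})^j$, while $N_j\le(2ed/j)^j$. For $j>d$ we have $|p_j|\le\sqrt{N_j}\le2^j$. In both cases $|p_j(t)|\le(C\sqrt\Lambda)^j$. Choose $\rho=c/\sqrt\Lambda$ with $c$ small. Since $|a_j|\le\|\hat f\|$, we obtain $|z(t)|\le2\|\hat f\|$ for these $t$.

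Now let $|t|\le t_0=\sqrt{c_0/2}$ and put $m=\lfloor c_0/(t^2+\Lambda/d)\rfloor$. For large $d$ we have $1\le m\le n$. Let $S$ index the $m$ largest positive entries of $\alpha$, or all of them if there are fewer. Then $\sum_{i\in S}\alpha_i\ge m/(2n)$. Substituting the vector from Lemma 3 into (6) gives

$$\frac m{2n}|z(t)|\le\|y\|_\infty+2\|\hat f\|,\qquad\text{so}\qquad|z(t)|\le CnY\Big(t^2+\frac\Lambda d\Big).\tag{7}$$

**Step 3: reduction to low degree.** Call $w$ *good* if $\sum_jN_j\|\Pi_{V_X}p_{j,w}\|^2\le de^\ell$. This notion depends only on $X$. By (1), the bad directions have measure at most $1/d$.

Let $L$ be the smallest odd integer above $\ell+\Lambda$, so that $L\le d^{\beta+o(1)}$. For good $w$ we have $\sum_jN_ja_j^2\le e^L\|\hat f\|^2$. Since $N_L\ge(d/L)^L\ge d^{L/2}$,

$$\sum_{j>L}a_j^2\le\Big(\frac e{\sqrt d}\Big)^L\|\hat f\|^2,\qquad\sum_{j>L}\rho^j|a_j|\sqrt{N_j}\le\|\hat f\|.\tag{8}$$

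Let $z_L(t)=\sum_{j\le L}\rho^ja_jp_j(t)=\sum_{i\le L}b_it^i$. Because $\beta<1/2$, we have $\Lambda/d\le L^{-2}$ and $L^2\le n$. Thus (7) and (8) imply $|z_L(t_0s)|\le CnY(s^2+L^{-2})$ on $[-1,1]$. Lemma 4 gives

$$|b_i|\le CnYL^{-2}\,\frac{(L/t_0)^i}{(i-2)!}\qquad(i\ge2).$$

**Step 4: the high-degree coefficients.** We have $\|t^i\|^2\le2^ii!/d^i$ and $\sqrt{i!}\le3(i-2)!$ for $i\ge2$. Since $p_j$ is orthogonal to $t^i$ for $i<j$, it follows that for $k\le j\le L$,

$$\rho^j|a_j|=|\langle z_L,p_j\rangle|\le\sum_{i\ge j}|b_i|\,\|t^i\|\le CnYL^{-2}\Big(\frac{CL}{\sqrt d}\Big)^j .$$

As $L\sqrt\Lambda/\sqrt d\to0$, a second geometric sum yields

$$\sum_{j=k}^L|a_j|\le C\,Y\,nL^{k-2}\Big(\frac\Lambda d\Big)^{k/2}\le Yd^{-\delta+o(1)} .$$

Together with (8), this shows that $(\sum_{j\ge k}a_j^2)^{1/2}\le o(1)(1+\|\hat f\|)$, uniformly over good $w$.

Each $w_m$ is uniform and independent of $X$. The sum of $\|\sigma_m\|$ over bad $w_m$ therefore has mean at most $B/d$. Applying Cauchy–Schwarz to each term of (3), we get, with probability $1-o(1)$,

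$$|\langle\hat f,P_{\ge k}f^*\rangle|\le o(1)(1+\|\hat f\|).$$

If $\|\hat f\|\ge2B$, then $\|\hat f-f^*\|\ge B\ge\|P_{\ge k}f^*\|$. Otherwise,

$$\|\hat f-f^*\|^2\ge\|P_{\ge k}(\hat f-f^*)\|^2\ge\|P_{\ge k}f^*\|^2-o(1).\qquad∎$$

## Appendix B. Proofs for the Hadamard Models

### B.1 A Common Reduction

For either kernel family $\mathcal K$, let $\|f\|_{\mathcal K}$ be the smallest RKHS norm of $f$ over the family. Its square is convex, so it is a norm where it is finite. With independent random signs $\epsilon_i$, define

$$W=\mathbb E\sup_{\|f\|_{\mathcal K}\le1}\frac1n\Big|\sum_i\epsilon_if(x_i)\Big|,\qquad\tau_w(x)=\sqrt d\,w\cdot x .$$

**Lemma 12.** *The conclusion of Theorems 6 and 8 holds under the following conditions.*

*(a) $\|f\|_{L^4}\le C\|f\|_{\mathcal K}$ for all $f$.*

*(b) For $0\le j\le k$, uniformly in $w$, the function $\tau_w^j$ is within $o(1)$ in $L^2$ of a function with $\|\cdot\|_{\mathcal K}\le C$.*

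*(c) $W\le d^{-c}$.*

**Proof.** The moments of $\tau_w$ converge to Gaussian moments. Hence the Gram matrix of $1,\tau_w,\dots,\tau_w^k$ has a bounded inverse. The projection $P_{\le k}$ of the $m$-th term of (3) is therefore a polynomial in $\tau_{w_m}$ with coefficients at most $C\|\sigma_m\|$. By (b), some deterministic $f_0$ satisfies $\|f_0\|_{\mathcal K}\le C$ and $\|f_0-P_{\le k}f^*\|=o(1)$.

Comparison with $f=0$ shows that $\|\hat f\|_{\mathcal K}\le M=C\sqrt\Lambda$ with probability $1-o(1)$. Let $\varphi(u)=\min(u^2,\Lambda^4)$, which is $2\Lambda^2$-Lipschitz. By symmetrization and contraction (Ledoux and Talagrand, 1991), the largest gap between the empirical and population means of $\varphi(f(x)-y)$ over $\|f\|_{\mathcal K}\le M$ has expectation at most

$$C\big(\Lambda^2MW+\Lambda^4/\sqrt n\big)=o(1).$$

By (a), truncation changes the population squared loss on this ball by at most $C(1+M)^4/\Lambda^4=o(1)$. It can only decrease the empirical loss. Thus, with probability $1-o(1)$,

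$$\mathbb E_{x,y}(\hat f(x)-y)^2\le\frac1n\sum_i(f_0(x_i)-y_i)^2+\lambda\|f_0\|_{\mathcal K}^2+o(1)\le\mathbb E(f_0(x)-y)^2+o(1).$$

The last step uses Chebyshev's inequality. Subtracting $\mathbb E(f^*(x)-y)^2$ proves the claim. ∎

### B.2 Proof of Theorem 6

We verify the conditions of Lemma 12. The RKHS norm of $K$ is the $L^2$ norm, on the constants or on the affine functions. Put $D_1=K(x,x)$, so that $D\sqrt{D_1}\asymp d^{k/2}$.

**Condition (a).** Factor $F=\sum_ag_a\otimes g_a$. The $g_a$ have degree at most $k$, and $\sum_a\|g_a\|^2\le1$. A function of norm at most one for $F\odot K$ can be written as $f=\sum_ag_ah_a$, with $h_a$ in the RKHS of $K$ and $\sum_a\|h_a\|^2\le1$. Polynomials of bounded degree satisfy $\|g\|_{L^8}\le C\|g\|$ (Beckner, 1992). Hence $\|f\|_{L^4}\le C\sum_a\|g_a\|\|h_a\|\le C$.

**Condition (b).** For nonzero $g=\gamma\cdot\phi$, the tensor $\Theta=\gamma^{\otimes4}/\|g\|_{L^4}^4$ is feasible. Thus $\|hg^2\|_{\mathcal K}\le\|h\|\,\|g\|_{L^4}^2$ for $h$ in the RKHS of $K$. Each $\tau_w^j$ with $j\le k$ is a product $hg_1g_2$ of powers of $\tau_w$, where $h$ lies in that RKHS and $g_1,g_2$ have degree at most $\lfloor k/2\rfloor$. The identity $4g_1g_2=(g_1+g_2)^2-(g_1-g_2)^2$ gives $\|\tau_w^j\|_{\mathcal K}\le C$.

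**Condition (c).** By the reproducing property,

$$(nW)^2\le\mathbb E\sup_{F\in\mathcal F}\sum_{i,l}\epsilon_i\epsilon_lK_{il}F(x_i,x_l).$$

We separate the diagonal and regroup the tensor factors in the remaining terms, as Barak and Moitra (2016) and Ge and Ma (2015) do for odd-order tensors. We use two inequalities for symmetric $q\times q$ matrices (Tropp, 2015). For fixed $M_i$, and for independent $Y_i$ with $0\preceq Y_i\preceq RI$,

$$\mathbb E\Big\|\sum_i\epsilon_iM_i\Big\|\le C\sqrt{\log 2q}\,\Big\|\sum_iM_i^2\Big\|^{1/2},\qquad\mathbb E\Big\|\sum_iY_i\Big\|\le C\Big(\Big\|\sum_i\mathbb EY_i\Big\|+R\log2q\Big).\tag{9}$$

Let $A_i=\phi(x_i)\phi(x_i)^\top$. The symmetry of $\Theta$ gives $F(x_i,x_l)=\operatorname{tr}[\Theta(A_i\otimes A_l)]$. The terms with $i\ne l$ therefore sum to at most $\|Z\|$, where $Z=\sum_{i\ne l}\epsilon_i\epsilon_lK_{il}A_i\otimes A_l$. Decoupling (Vershynin, 2018, Section 6.1) gives

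$$\mathbb E_\epsilon\|Z\|\le4\,\mathbb E_{\epsilon,\epsilon'}\Big\|\sum_i\epsilon_iA_i\otimes B_i\Big\|,\qquad B_i=\sum_{l\ne i}\epsilon_l'K_{il}A_l,$$

where $\epsilon'$ is an independent copy of $\epsilon$. Apply the first inequality in (9) to $\epsilon$, using

$$\sum_iA_i^2\otimes B_i^2\preceq\max_i\|B_i\|^2\,\sum_iA_i^2\otimes I .$$

Then apply it to $\epsilon'$ and the block-diagonal matrix with blocks $B_i$. Since $A_i^2=DA_i$, we obtain

$$\mathbb E_\epsilon\|Z\|\le C\Lambda\,D\,\Big\|\sum_iA_i\Big\|\max_{i\ne l}|K_{il}| .$$

The maximum is at most $C\sqrt{D_1\Lambda}$, except with a probability that can be made smaller than any fixed inverse power of $d$. The exceptional event is negligible because all the quantities are polynomially bounded. The second inequality in (9) gives $\mathbb E\|\sum_iA_i\|\le Cn$. Hence $\mathbb E\|Z\|\le C\Lambda^{3/2}d^{k/2}n$.

For the diagonal, let $v_i=\phi(x_i)\otimes\phi(x_i)$ and $\Sigma=\mathbb Ev_iv_i^\top+(D^2\Lambda/n)I$. The matrices $Y_i=\Sigma^{-1/2}v_iv_i^\top\Sigma^{-1/2}$ have norm at most $n/\Lambda$ and mean at most $I$. By (9), $\mathbb E\|\sum_iY_i\|\le Cn$. The constraints on $\Theta$ give

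$$\sum_iF(x_i,x_i)\le\Big\|\sum_iY_i\Big\|\operatorname{tr}(\Theta\Sigma)\le\Big\|\sum_iY_i\Big\|\Big(1+\frac{D^2\Lambda}n\Big).$$

The diagonal thus contributes at most $CD_1(n+D^2\Lambda)$ in expectation. Since $D_1\le Cd^{k/2}$,

$$W^2\le C\Big(\frac{\Lambda^{3/2}d^{k/2}}n+\frac{\Lambda d^k}{n^2}\Big)\le d^{-\delta+o(1)}.\qquad∎$$

### B.3 Proof of Theorem 8

The unit ball of $\|\cdot\|_{\mathcal K}$ is the convex hull of the functions $\pm s_w^j$ with $j\le k$. Elementary bounds on the sine and arcsine give

$$|s_w|\le\min(T,|\tau_w|),\qquad|s_w-\tau_w|\le C|\tau_w|^3/T^2 .$$

Since $T\to\infty$, conditions (a) and (b) follow.

For (c), note that $|s_w^j|$ is bounded both by $(1+|\tau_w|)^k$ and by $T^{k-2}(1+|\tau_w|)^2$. As $\tau_w$ is sub-Gaussian, every integer $q\ge2$ satisfies

$$\mathbb E|s_w^j|^q\le T^{(k-2)(q-2)}\,\mathbb E(1+|\tau_w|)^{2k+2q-4}\le C\,q!\,(CT^{k-2})^{q-2}.$$

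This is Bernstein's moment condition with variance $C$ and scale $CT^{k-2}$. The map $w\mapsto s_w(x)^j$ is $d^{O(1)}$-Lipschitz, uniformly in $x$. Hence $e^{Cd\Lambda}$ directions approximate all these functions uniformly within $1/d$. Bernstein's inequality and a union bound give

$$W\le C\Big(\sqrt{\frac{d\Lambda}n}+\frac{T^{k-2}d\Lambda}n+\frac1d\Big).$$

Since $dT^{k-2}\asymp d^{e_k(\beta)}$, condition (c) holds. ∎

## Appendix C. Proofs without Invariance

### C.1 Proof of Theorem 9

Suppose that both alternatives fail. Then $\mathbb E\|\hat f\|^2\le4$. Assume that $\langle\sigma,p_k\rangle\ge a$, the other sign being symmetric. Let $M$ be a median of $\Omega(\hat f)$, let $E$ be the event $\{\Omega(\hat f)\le M\}$, and define

$$c_j(x,x')=\mathbb E\big[\mathbf 1_E\,\hat f(x')\,p_j(w\cdot x)\big].$$

We first claim that

$$\mathbb E_{x,x'}\,c_j(x,x')^2\le\frac4{N_j},\qquad\mathbb E_x|c_j(x,x)|\le2\sqrt{\frac{e^\ell}{N_j}}.\tag{10}$$

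The first bound follows from (1), applied to the function $w\mapsto\mathbb E[\mathbf 1_E\hat f(x')\mid w]$. For the second, let $\varsigma(x)$ be the sign of $c_j(x,x)$. The left side equals $\mathbb E[\mathbf 1_E\langle\varsigma\hat f,p_{j,w}\rangle]$. The function $\varsigma\hat f$ lies in the space $\varsigma V_X$, which is independent of $w$. Cauchy–Schwarz and (1) give the bound.

**The diagonal is large.** Put $\zeta=\sigma p_k-\langle\sigma,p_k\rangle$ and $b(x)=\mathbb E[\mathbf 1_E\zeta(w\cdot x)]$. The function $\zeta$ has mean zero and norm at most one. Moreover,

$$c_k(x,x)\ge a/2+b(x)-\sqrt{r(x)} .$$

We show that the set $\{b<-a/8\}$ has measure at most $n^{-2}$. Otherwise, fix an integer $J>64/a^2$. By concentration on the sphere, we can pick $J$ points $z_l$ from this set, one at a time, with pairwise inner products at most $d^{-1/4}$ in absolute value. By (2), $|Q_j(t)|\le|t|+\mathbb E|\xi|$ for all $j\ge1$. The functions $w\mapsto\zeta(w\cdot z_l)$ therefore have pairwise inner products $o(1)$. This gives

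$$Ja/8\le\Big|\sum_lb(z_l)\Big|\le\sqrt{J+o(1)},$$

a contradiction. Hence $c_k(x,x)\ge a/8$ outside a set of measure at most $1/(4n)+n^{-2}$.

It follows that $M>0$. Indeed, if $M=0$, then $\hat f$ is constant on $E$. In that case $c_k(x,x')$ does not depend on $x'$, which contradicts the first bound in (10).

**Isolating degree $k$.** Let $L=\lceil\ell+2\log n\rceil$. By the coefficient inequality of Appendix A.2 and the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/e,1/e]$ such that

$$\int\rho^j\,d\nu=\mathbf 1\{j=k\}\quad(j\le L),\qquad\|\nu\|_{\rm TV}\le(eL)^k=d^{o(1)} .$$

Define

$$g(x,x')=\mathbb E\Big[\mathbf 1_E\hat f(x')\int\mathcal P_\rho(w\cdot x)\,d\nu(\rho)\Big]=\sqrt{N_k}\,c_k(x,x')+\sum_{j>L}\Big(\int\rho^jd\nu\Big)\sqrt{N_j}\,c_j(x,x').$$

Run an independent copy of the experiment, with inputs $x_i'$ and output $\hat f'$. Let $G_{il}=g(x_i',x_l')$, and write

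$$G=\operatorname{diag}\big(\sqrt{N_k}\,c_k(x_i',x_i')\big)+\Delta .$$

By (10), $\mathbb E\|\Delta\|_{\rm F}\le2n+2n^2\|\nu\|_{\rm TV}\,e^{\ell/2-L}\le3n$.

Consider three events: $\Omega(\hat f')\ge M$; $c_k(x_i',x_i')\ge a/8$ for all $i$; and $\|\Delta\|_{\rm F}\le30n$. Their probabilities are at least $1/2$, $3/4-o(1)$ and $9/10$, so they occur together with positive probability.

On their intersection, take $\alpha$ from Lemma 2 for $\hat f'$. That lemma applies to every function with $\Omega\le M$. Hence $|\sum_l\alpha_lg(x,x_l')|\le\|\nu\|_{\rm TV}$ for all $x$. Since $\|\alpha\|_1=1$ and $\|\alpha\|_2^2\ge1/n$,

$$\|\nu\|_{\rm TV}\ge\alpha^\top G\alpha\ge\frac{a\sqrt{N_k}/8-30n}n\ge c\,d^\delta .$$

This contradicts $\|\nu\|_{\rm TV}=d^{o(1)}$. ∎

### C.2 Proof of Theorem 10

**Reading the sample.** Write $\mathbf 1_a$ for the indicator of cell $a$. Let $(u_e)_{e\in\mathcal E}$ list the functions $\mathbf 1_a$, $\mathbf 1_a\chi_j$ and $\mathbf 1_a+\mathbf 1_{a'}$, for reading cells $a\ne a'$ and $j\le b$. The sample points lie in distinct cells, so

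$$\Big(\sum_iy_iu_e(x_i)\Big)^2\in\{0,1,4\}.$$

Let $\theta_e^*\in\{0,1\}$ indicate that this number is nonzero. The bits $\theta^*$ reveal the occupied reading cells, their encodings, and which pairs of their labels agree.

Let $i_0$ be the sample in the first occupied reading cell. A circuit of polynomial size $s'$ can run $\mathcal A$ from $\theta^*$, using the labels $y_{i_0}y_i$. Since $\mathcal A$ is odd, the result is $y_{i_0}c$. Let this circuit output vectors $(c_a)_{a\in\mathcal I}$, equal to $y_{i_0}c$ for $a=\pi(x_{i_0})$ and to zero otherwise.

**The polytope.** Use variables $\theta_e\in[0,1]$ for the inputs and $z_g\in[0,1]$ for the gates. A NOT gate imposes $z=1-z'$. An AND gate imposes $z\le z'$, $z\le z''$ and $z\ge z'+z''-1$. Each $c_a$ is an affine function of $z$.

Let $z^*$ be the true gate values at $\theta^*$. At each gate, the deviation from $z^*$ is at most the sum of the deviations of its inputs. Thus $\|z-z^*\|_\infty\le2^{s'}\|\theta-\theta^*\|_1$. Consequently there is $H\ge1$, independent of the sample and with polynomially many bits, such that throughout the polytope

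$$\sum_a\|c_a\|_2\le H,\qquad\sum_a\|c_a-c_a^*\|_2\le H\|\theta-\theta^*\|_1 .$$

**The kernels.** Let $\bar\psi=\psi\,\mathbf 1\{\pi\notin\mathcal I\}$ and $h_a=c_a\cdot\bar\psi$. For a small $\gamma$ and a large $\Gamma$, define

$$K=\gamma\sum_e\theta_e\,u_e\otimes u_e+\Big[\sum_{a\in\mathcal I}\big(\gamma\,\mathbf 1_a\otimes\mathbf 1_a+\mathbf 1_a\otimes h_a+h_a\otimes\mathbf 1_a\big)+\frac{H^2}\gamma\sum_{j\le p}\bar\psi_j\otimes\bar\psi_j\Big]+\Gamma\sum_{a\notin\mathcal I}\mathbf 1_a\otimes\mathbf 1_a .$$

The bracket is PSD by a Schur complement, because $\sum_ac_ac_a^\top\preceq H^2I$. Take the penalty $\frac\gamma2\sum_e\theta_e$. Problem (4) becomes the minimization of the convex function

$$J(\theta,z)=y^\top(K+I)^{-1}y+\frac\gamma2\sum_e\theta_e .$$

**The optimum.** Let $\alpha=(K^*+I)^{-1}y$, where $K^*$ is the Gram matrix at $(\theta^*,z^*)$. Then $\|\alpha\|_2\le\sqrt n$. Split the sample into the points $R$ in reading cells and the other points $O$. We have $\|K_{RR}^*\|\le3\gamma|\mathcal E|$, $\|K_{OR}^*\|\le H\sqrt n$ and $K_{OO}^*\succeq\Gamma I$. The two block equations give

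$$\|\alpha_O\|_2\le\frac{2Hn}\Gamma,\qquad\|\alpha_R-y_R\|_2\le3\gamma|\mathcal E|\sqrt n+\frac{2H^2n^{3/2}}\Gamma.\tag{11}$$

Since $n\le v$, we can choose first $\gamma$ and then $\Gamma$ to meet all the smallness requirements below. Both numbers are independent of the sample and have polynomially many bits.

We require each $(\sum_i\alpha_iu_e(x_i))^2$ to be within $1/4$ of $(\sum_iy_iu_e(x_i))^2$. The tangent inequality for $J$ then gives

$$\begin{aligned}J(\theta,z)-J(\theta^*,z^*)&\ge\gamma\sum_e\Big(\frac12-\Big(\sum_i\alpha_iu_e(x_i)\Big)^2\Big)(\theta_e-\theta_e^*)-2\sum_{i\in R,\,l\in O}\alpha_i\alpha_l\,(c_{\pi(x_i)}-c^*_{\pi(x_i)})\cdot\psi(x_l)\\&\ge\Big(\frac\gamma4-\frac{4H^2n^2}\Gamma\Big)\|\theta-\theta^*\|_1 .\end{aligned}$$

For large $\Gamma$, every minimizer has $\theta=\theta^*$, and this forces $z=z^*$.

**The predictor.** We have $\hat f=\sum_i\alpha_iK^*(x_i,\cdot)$. On reading cells, $|\hat f|\le3\gamma|\mathcal E|\sqrt n+H\sqrt n\,\|\alpha_O\|_2\le\eta$. On the unoccupied cells outside $\mathcal I$, the predictor equals

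$$g(x)=\alpha_{i_0}y_{i_0}h(x)+\frac{H^2}\gamma\sum_{l\in O}\alpha_l\,\psi(x_l)\cdot\psi(x).$$

By (11), we can make $|g-h|\le\eta/3$ and $\|\alpha_O\|_2\le\eta/3$. On the cell of a point $x_i$ with $i\in O$, the predictor is $g(x)+\Gamma\alpha_i$. The equation $\hat f(x_i)=y_i-\alpha_i$ gives $\Gamma\alpha_i=y_i-\alpha_i-g(x_i)$, which proves the remaining case. ∎

### C.3 Proof of Corollary 11

Take a prime $v\ge n^2/\varepsilon$ and $\lceil\varepsilon v\rceil$ reading cells. Let $\pi$ be an $(n+1)$-wise independent hash of $\chi(x)$.

(i) Except with probability $\varepsilon$, the encodings of the sample and the test point are distinct. On that event, their cells can be coupled with uniform cells drawn independently of each other and of the data. Examples selected through these independent cells are independent draws from the data distribution.

Two cells coincide with probability at most $\varepsilon$. By a Chernoff bound, fewer than $m$ samples fall in reading cells with probability at most $e^{-\varepsilon n/8}\le\varepsilon$. The test point falls in a reading cell with probability at most $2\varepsilon$. Theorem 10 applies on the remaining event.

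(ii) Let $\mathcal A$ normalize $\sum_iy_ix_i$ to a unit vector $\hat w$ and output $h=P_{\le k}\operatorname{sign}(\hat w\cdot x)$, with sufficient precision and symmetric rounding. This circuit is odd and has polynomial size. Its output satisfies $\|h\|\le2$ and $\sup|h|\le d^{O(1)}$.

The vector $\mathbb E[yx]$ is parallel to $w$ and has length of order $d^{-1/2}$. With $m=Cd$ and $C$ large, Chebyshev's inequality makes $\|h-P_{\le k}f^*\|$ smaller than any given constant, with probability as close to one as required.

Use the construction in (i) with a parameter $\varepsilon'$. Increase $v$ and the precision of the encoding so that both collision probabilities are sufficiently small inverse powers of $d$. Restricted to the event on which Theorem 10 applies, the expectation of $\|\hat f-h\|^2$ is then at most $2\eta^2+C\varepsilon'+o(1)$. Choose $\eta$ and $\varepsilon'$ small and apply Markov's inequality. ∎
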